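# The Relaxed Investor in Factor Markets: Sharpe Ratios along Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor whose utility has asymptotic elasticity one may have no optimal portfolio. For complete markets, Biagini and Guasoni [BG08] recover an optimum by allowing part of the capital to be staked on a null event. When does this happen in a diffusion model, and what is the event?

We answer for smooth, possibly incomplete, factor markets in which the traded noise can steer the factor (a bracket condition), and the factor lives on a torus or satisfies a Lyapunov condition at infinity. The answer is governed by the best average Sharpe ratio $\lambda$ along a closed path of the factor, assumed positive. If the traded noise has full rank, the value function is within a constant factor of its Black–Scholes counterpart with Sharpe ratio $\lambda$, uniformly over all capitals and all continuous, nonnegative, nondecreasing utilities. Under the bracket condition alone the same holds with $\lambda\pm\varepsilon$. It follows that an Inada utility has at most one horizon at which the value is finite but not attained. The utility lost by maximizing sequences concentrates on the Mather measures of the cycle problem. In the full-rank case, as constant relative risk aversion vanishes, the rescaled optimal portfolio accumulates variance at the constant rate $\lambda^2$, whatever the current Sharpe ratio.

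## 1 Introduction

Let $M$ be $\mathbb R^k$ or the torus $\mathbb T^k$. Let $W$ and $B$ be independent Brownian motions of dimensions $n\ge1$ and $n'\geq0$, with their augmented filtration. A factor $Y$ in $M$ and the cumulative excess returns $R$ of $n$ assets follow

$$dY_t=b(Y_t)dt+\sigma(Y_t)dW_t+\eta(Y_t)dB_t,\quad Y_0=y,\qquad dR_t=\theta(Y_t)dt+dW_t. \tag{1}$$

Returns are normalized to have unit covariance, so $|\theta(y)|$ is the best Sharpe ratio available in state $y$. The noise $B$ is not traded. A wealth process with capital $x$ is a nonnegative process $X=x+\int H\cdot dR$, and the value function is

$$u(x)=u(T,x,y)=\sup_{X_0=x}E[U(X_T)]. \tag{2}$$

Let $U$ be an Inada utility with $u$ finite, and put $L=\lim_{x\to\infty}u(x)/x$. Kramkov and Schachermayer proved that (2) is attained if $U$ has asymptotic elasticity below one [KS99], and more generally if $L=0$ [KS03]. The remaining case is that of the *relaxed* investor. For complete markets, [BG08] represents her payoffs as measures on a Polish space. Capital in excess of a threshold $x_M$ goes to a singular measure, possibly not unique, carried by the maximum points of a function $\varphi$ built from the dual problem.

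These results do not say what happens in a model such as (1), where neither $L$ nor $\varphi$ is known. The examples in [BG08] have countable sample spaces. Once $L>0$, the compactness assumption made there cannot hold on path space with the uniform topology, because compact sets of paths have empty interior.

A heuristic indicates what to look for. An investor who is almost risk neutral takes so much leverage that only the paths on which she keeps winning matter. On those paths $W$ has a huge drift in the direction $a$ of her portfolio, and it drags the factor along $\sigma(Y)a$. She cannot remain in a favourable state, since winning moves her out of it. She can, however, go round a favourable loop many times.

Accordingly, call *path* a solution of $\dot y_s=\sigma(y_s)a_s$ on some $[0,\ell]$, with $a$ measurable and $|a|\le1$. A *cycle* $c$ is a path with $\ell>0$ and $y_\ell=y_0$. The **cycle Sharpe ratio** of the market is

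$$\lambda=\sup_c \mathrm{Sh}(c),\qquad \mathrm{Sh}(c)=\frac1\ell\int_0^\ell\theta(y_s)\cdot a_s\,ds. \tag{3}$$

It depends neither on the drift $b$ nor on the untraded noise $\eta$.

Let $u_{BS}(s,x)$ be the value in a Black–Scholes market whose squared Sharpe ratio times horizon equals $s$. Under Assumptions 1–3 below, and if $\sigma$ has rank $k$, our central result (Theorem 2.7) is

$$e^{-C(1+T)}\,u_{BS}(\lambda^2T,x)\ \le\ u(T,x,y)\ \le\ e^{C(1+T)}\,u_{BS}(\lambda^2T,x).$$

One constant $C$ serves all horizons, all capitals and all continuous nondecreasing $U\ge0$, concave or not. Without the rank condition the bounds hold with $\lambda-\varepsilon$ and $\lambda+\varepsilon$. Under the same assumptions we then answer three questions.

1. *When is there a singular part?* Each Inada utility has an explicit critical horizon $T^*$. Before it an optimum exists, and after it the value is infinite. In the full-rank case, a Gaussian integral test decides whether $L$ is zero, positive or infinite at $T^*$. In that case the threshold structure of [BG08] also persists, although the market is incomplete (Theorem 3.4).

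2. *Where does it go?* It concentrates on generalized paths which, in every time interval, are distributed as a limit of optimal cycles (Theorem 3.4). On a torus this limit is unique for generic $\theta$. If the market is also complete, with $\sigma$ invertible, this identifies the relaxed optimizer of [BG08] and shows that it is unique (Example 4.3).

3. *What does a nearly risk-neutral investor hold?* In the full-rank case, with constant relative risk aversion $\gamma\downarrow0$, her realized variance up to time $t$ is asymptotically $\lambda^2t/\gamma^2$, regardless of the path of $\theta(Y)$. On a torus with a unique limit of optimal cycles, her rescaled portfolio converges and is given by an eikonal equation (Theorem 3.5).

The deterministic ingredients come from weak KAM theory. On a torus with full rank, $\lambda^2/2$ is Mañé's critical value for the Hamiltonian $\frac12|\theta+\sigma^\top q|^2$, and the limits of optimal cycles are projected Mather measures [Mat91, Man96, CIPP98]. Lemma 2.3 is a version of Fathi's theorem [Fat97]; see [FM07] and [AL10] for noncompact and control-theoretic forms. We prove the version that we need. Small-noise limits leading to these objects are studied in [FS97, Gom02, Ana04].

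In finance, the closest work is by Guasoni and Robertson [GR12]. They bound the finite-horizon value for a fixed power utility through a change of measure built from an ergodic Bellman equation. Our changes of measure do not depend on the utility. Markets with deterministic $|\theta|$ are treated in [KK99], critical utilities in the Black–Scholes model appear in [KrS20], and the limits $\gamma\to\infty$ and $\gamma\to1$ are studied in [Nut12]. To our knowledge, the uniform comparison and its consequences for the relaxed investor are new.

**Standing assumptions.** The coefficients are smooth and $\sigma$ grows at most linearly. Write $Df=\sigma^\top\nabla f$ and $A=\sigma\sigma^\top+\eta\eta^\top$, and let $\mathcal L$ be the generator of $Y$. The constant $C$ may change from line to line.

**Assumption 1.** For every initial state, $Y$ does not explode and $Z=\mathcal E(-\int\theta(Y)\cdot dW)$ is a martingale. This is automatic on a torus.

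**Assumption 2.** The columns of $\sigma$ and their iterated Lie brackets span $\mathbb R^k$ at every point.

The market has **full rank** if the columns alone span $\mathbb R^k$ at every point. This is much weaker than completeness, since arbitrarily small correlations suffice. Assumption 2 allows more factors than assets, but it excludes a single asset with several factors.

**Assumption 3.** If $M=\mathbb T^k$, then $\lambda>0$, and we put $f=0$. If $M=\mathbb R^k$, there is a smooth $f\geq0$ with

$$\mathcal Le^f\le Ce^f,\qquad \limsup_{|y|\to\infty}|\theta(y)+Df(y)|<\lambda.$$

Example 4.1 verifies this in a mean-reverting model with unbounded Sharpe ratio. Example 4.4 shows that some condition at infinity is needed.

## 2 The comparison with the Black–Scholes market

### 2.1 Preliminary lemmata

Let $\mathcal U$ be the class of continuous nondecreasing functions $U:[0,\infty)\to[0,\infty)$, and put $V(z)=\sup_x\{U(x)-xz\}$. For $s>0$ and a standard normal variable $N$, set

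$$\zeta_s=e^{-\sqrt sN-s/2},\qquad u_{BS}(s,x)=\sup\{E[U(\xi)]:\ \xi\ge0,\ E[\zeta_s\xi]\le x\}.$$

**Lemma 2.1.** *For $U\in\mathcal U$ and $x>0$,*

$$u_{BS}(s,x)=\inf_{z>0}\{E[V(z\zeta_s)]+xz\}. \tag{4}$$

*This is nondecreasing in $s$. The supremum defining $u_{BS}$ may be restricted to $\xi=h(N)$, with $h$ nondecreasing, smooth, and bounded together with its derivatives.*

*Proof.* Allowing $\xi$ to depend on additional randomness does not change the supremum, because the nondecreasing function of $N$ with the same law costs no more. Choosing between two payoffs with an independent coin then shows that $u_{BS}(s,\cdot)$ is concave. By pointwise maximization its conjugate is $E[V(z\zeta_s)]$, which gives (4). Monotonicity in $s$ follows from Jensen's inequality. Truncation and one-sided mollification give the last claim. □

A function is *locally semiconvex* if it is locally the sum of a convex and a smooth function. Its first and second derivatives are understood pointwise, and they exist almost everywhere by Alexandrov's theorem.

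**Lemma 2.2.** *If $F$ is locally semiconvex, the process*

$$F(Y_t)-\int_0^t\mathcal LF(Y_s)ds-\int_0^t\nabla F(Y_s)\cdot(\sigma\,dW+\eta\,dB)$$

*is continuous and nondecreasing.*

*Proof.* For $t>0$ the law of $Y_t$ is absolutely continuous. This follows from Assumption 2 and Hörmander's theorem [Nua06, Section 2.3], after cutting off the coefficients outside large balls.

Let $F_j$ be mollifications of $F$. They converge locally uniformly, and their first two derivatives converge almost everywhere. Locally, and uniformly in $j$, $\nabla F_j$ is bounded and $\mathcal LF_j$ is bounded below. Apply Itô's formula to $F_j$ between two times. Then use dominated convergence for the stochastic integral and Fatou's lemma for the drift. □

### 2.2 The two bounds

The proof has three steps:

1. we solve the equation $|\theta+Dg|=\lambda$ by a deterministic control problem;
2. a semiconcave solution gives a change of beliefs, with density bounded below, under which the Sharpe ratio is at most $\lambda$;
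3. a semiconvex solution gives a strategy that earns the Sharpe ratio $\lambda$.

Put $\vartheta=\theta+Df$. Since $Df(y_s)\cdot a_s=\frac d{ds}f(y_s)$, replacing $\theta$ by $\vartheta$ leaves every $\mathrm{Sh}(c)$ unchanged. By Assumption 3, $\vartheta$ is bounded, so $0<\lambda<\infty$. Moreover there are $\delta>0$ and a nonempty compact set $K$, as large as we wish, with

$$|\vartheta|\le\lambda-\delta\quad\text{outside }K. \tag{5}$$

On a torus take $K=M$ and $\delta=\lambda$.

#### 2.2.1 Step 1: the eikonal equation

This step uses only Assumption 2, the linear growth of $\sigma$, and (5).

**Lemma 2.3.** *There is a compact set $K'$ with the following property. For every $\varepsilon>0$ there is a locally semiconvex $g$ such that $g>0$ on $K$, $\{g\ge-2\}\subseteq K'$, and*

$$\lambda-\varepsilon\le|\vartheta+Dg|\le\lambda+\varepsilon\quad\text{a.e. on }K'.$$

*With full rank one can take $\varepsilon=0$.*

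*Proof.* Let $d(y,y')$ be the infimum of the durations of paths from $y$ to $y'$. By the Chow–Rashevskii theorem it is a finite, continuous metric. By linear growth, $d(y,K)\to\infty$ as $|y|\to\infty$.

Call $\int(\vartheta\cdot a-\lambda)ds$ the *gain* of a path, and let $c_0=\lambda+\sup|\vartheta|$. Cycles have gain at most zero. Closing up a path from $y$ to $y'$ therefore shows that its gain is at most $c_0d(y,y')$. Now split a path of duration $\ell$ from $y$ at its first and last visits to $K$, if any. By (5),

$$\text{gain}\le C-\delta\min\{\ell,d(y,K)\}. \tag{6}$$

Let $g_\ell(y)$ be the supremum of the gains of paths from $y$ with duration at least $\ell$. It is nonincreasing in $\ell$. It is also $c_0$-Lipschitz for $d$, as one sees by prefixing a path.

Take a cycle with $\mathrm{Sh}(c)\ge\lambda-1/\ell$ and run it periodically. Averaging over starting times, some stretch of duration $\ell$ has gain at least $-1$. By (6), for large $\ell$ this stretch starts within a fixed distance of $K$. Hence $g_\ell$ decreases locally uniformly to a finite continuous function $g_\infty\le C-\delta d(\cdot,K)$. Passing to the limit in the dynamic programming identity for $g_{\ell+s}$ gives

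$$g_\infty(y)=\sup_{|a|\le1,\ y_0=y}\Big\{\int_0^s(\vartheta(y_r)\cdot a_r-\lambda)dr+g_\infty(y_s)\Big\},\qquad s>0. \tag{7}$$

Add a constant so that $g_\infty>0$ on $K$.

Suppose $q$ is a supergradient at $y$, meaning $g_\infty(y')\le g_\infty(y)+q\cdot(y'-y)+o(|y'-y|)$. Then

$$|\vartheta(y)+\sigma(y)^\top q|=\lambda. \tag{8}$$

Indeed, letting $s\downarrow0$ in (7) gives "$\geq$". Applying (7) to a short path with constant control $a$ that *ends* at $y$ gives $a\cdot(\vartheta+\sigma^\top q)\le\lambda$.

*Full rank.* By (8) it suffices to show that $g_\infty$ is locally semiconvex. A bounded control $a$ of any size becomes admissible after the time change $ds'=\frac12(1+|a|^2)ds$. Thus

$$g_\infty(y_0)\ge\int_0^1\Big(\vartheta(y_s)\cdot a_s-\frac\lambda2(1+|a_s|^2)\Big)ds+g_\infty(y_1). \tag{9}$$

Let $y$ range over a compact set, and take a path that is $\varepsilon'$-optimal in (7) with $s=1$. For $|h|\le1$, the curve $y^h_s=y_s+(1-s)h$ starts at $y+h$ and ends at $y_1$. It is driven by

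$$a^h_s=a_s+\sigma^\top(\sigma\sigma^\top)^{-1}(y^h_s)\big[(\sigma(y_s)-\sigma(y_s^h))a_s-h\big].$$

For this curve, the right side of (9) has uniformly bounded second derivatives in $h$. At $h=0$ it is at least $g_\infty(y)-\varepsilon'$. Letting $\varepsilon'\downarrow0$,

$$g_\infty(y+h)+g_\infty(y-h)-2g_\infty(y)\ge-C|h|^2,$$

which is semiconvexity.

*General case.* For $0<\iota\le1$ put $g^\iota(y)=\max_{y'}\{g_\infty(y')-|y'-y|^2/(2\iota)\}$. This function is semiconvex and $g_\infty\le g^\iota\le g^1$. The set $K'=\{g^1\ge-2\}$ is compact.

If $g^\iota$ is differentiable at $y$ and $y'$ is the maximizer, then $q=\nabla g^\iota(y)=(y'-y)/\iota$ is a supergradient of $g_\infty$ at $y'$. Also

$$|q|\,|y'-y|=|y'-y|^2/\iota\le2(g_\infty(y')-g_\infty(y)).$$

As $\iota\downarrow0$ this shows first that $|y'-y|\to0$, and then that $|q||y'-y|\to0$, uniformly for $y\in K'$. So (8) at $y'$ gives the claim with $g=g^\iota$, for small $\iota$. □

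**Corollary 2.4.** *For every $\varepsilon>0$ there is a smooth $\chi$ with $|\vartheta+D\chi|\le\lambda+\varepsilon$, supported in a compact set that does not depend on $\varepsilon$. With full rank there is a semiconcave, compactly supported $\chi$ with $|\vartheta+D\chi|\le\lambda$ a.e.*

*Proof.* Reversing cycles shows that $-\vartheta$ has the same $\lambda$. Let $g$ be given by Lemma 2.3 for $-\vartheta$, and put $\chi=-\max(g,0)$. The bound holds a.e. on $\{g>0\}$ by the lemma, and a.e. elsewhere by (5). Since $\chi$ is Lipschitz and the norm is convex, mollifying costs an arbitrarily small amount in the bound. □

#### 2.2.2 Step 2: the upper bound

**Proposition 2.5.** *Divide $[0,T]$ into finitely many intervals. On each of them let $\chi_t$ be a fixed semiconcave function with compact support, and put $\theta'_t=(\vartheta+D\chi_t)(Y_t)$. There is $C_T$ such that, for all $U\in\mathcal U$, $s>0$, wealth processes $X$ and stopping times $\tau\le T$,*

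$$E\Big[U(X_T)1_{\{\int_\tau^T|\theta'_t|^2dt\le s\}}\,\Big|\,\mathcal F_\tau\Big]\le C_Te^{f(Y_\tau)}u_{BS}(s,X_\tau). \tag{10}$$

*For a single function $\chi$ one can take $C_T=e^{C(1+T)}$.*

*Proof.* We write the argument for $\tau=0$; the general case is the same, conditionally on $\mathcal F_\tau$. Put $F_t=f+\chi_t$. Assumption 3 and semiconcavity give $\mathcal LF_t+\frac12\nabla F_t\cdot A\nabla F_t\le C$ a.e. Define

$$\mathcal D=\mathcal E\Big(\int\nabla F_t(Y_t)\cdot(\sigma\,dW+\eta\,dB)\Big).$$

Apply Lemma 2.2 to $-F_t$ on each interval. Since $f\geq0$ and the $\chi_t$ are bounded,

$$\log\mathcal D_t\ge-f(y)-\log C_T,\qquad t\le T. \tag{11}$$

Let $\rho$ be the minimum of $T$, the exit time of $Y$ from a large ball, and the first time $\int_0^t|\theta'|^2$ exceeds $s$. Then $P'=\mathcal D_\rho P$ is a probability. Up to $\rho$ we have $dR=\theta'dt+dW'$, where $W'$ is a $P'$-Brownian motion.

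Put $Z'=\mathcal E(-\int\theta'\cdot dW')$. Then $Z'X$ is a nonnegative local martingale up to $\rho$, so $E'[Z'_\rho X_\rho]\le X_0$. By time change, $Z'_\rho$ is a standard exponential Brownian martingale evaluated at a stopping time bounded by $s$. The inequalities of Fenchel and Jensen give

$$E'[U(X_\rho)]\le E'[V(zZ'_\rho)]+zX_0\le E[V(z\zeta_s)]+zX_0.$$

By (4), $E'[U(X_\rho)]\le u_{BS}(s,X_0)$. On the event in (10), $\rho=T$ unless $Y$ leaves the ball. Use (11) and $U\ge0$, and let the ball grow. □

#### 2.2.3 Step 3: the lower bound and the theorem

**Proposition 2.6.** *Let $\lambda'>0$. Let $G\ge0$ be semiconvex, nonzero and compactly supported, with*

$$|G\theta+DG|\ge\lambda'G,\qquad \mathcal LG\ge-CG\qquad\text{a.e.} \tag{12}$$

*Then $u(T,x,y)\ge e^{-CT}\,\dfrac{G(y)}{\max G}\,u_{BS}(\lambda'^2T,x)$ for all $U\in\mathcal U$.*

*Proof.* Choose a Borel unit vector field $a$ with $a\cdot(G\theta+DG)=|G\theta+DG|$ a.e. The return $R'=\int a(Y)\cdot dR$ has quadratic variation $t$.

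Let $h$ be as in Lemma 2.1, with $E[\zeta_{\lambda'^2T}h(N)]\le x$. Set $\tilde h(r)=h((r-\lambda'T)/\sqrt T)$. By the heat equation,

$$X_t=E\big[\tilde h(r+\sqrt{T-t}\,N)\big]\big|_{r=R'_t}$$

is a wealth process. Its initial value is $E[h(N-\lambda'\sqrt T)]\le x$.

Next put $w(t,r)=E\big[U\big(\tilde h(r+\lambda'(T-t)+\sqrt{T-t}\,N)\big)\big]$. This function is bounded, continuous and nonnegative. For $t<T$ it is smooth, with $w_r\geq0$ and $w_t+\lambda'w_r+\frac12w_{rr}=0$. By Lemma 2.2, the drift of $e^{Ct}G(Y_t)w(t,R'_t)$ is at least

$$e^{Ct}\Big[(CG+\mathcal LG)\,w+\big(a\cdot(G\theta+DG)-\lambda'G\big)w_r\Big]dt\ge0.$$

The process is bounded, hence a submartingale. Therefore $e^{CT}\max G\cdot E[U(X_T)]\ge G(y)E[U(h(N))]$. Take the supremum over $h$. □

**Theorem 2.7.** *Let Assumptions 1–3 hold. Fix a compact set of initial states and $\varepsilon\in(0,\lambda)$. There is $C$ such that, for all $y$ in this set, all $U\in\mathcal U$ and all $x,T>0$,*

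$$e^{-C(1+T)}u_{BS}\big((\lambda-\varepsilon)^2T,x\big)\le u(T,x,y)\le e^{C(1+T)}u_{BS}\big((\lambda+\varepsilon)^2T,x\big). \tag{13}$$

*If the market has full rank, (13) holds with $\varepsilon=0$.*

*Proof.* The upper bound follows from Corollary 2.4 and Proposition 2.5.

For the lower bound we may assume that $\varepsilon<\delta$ and that $K$ contains the initial states. Take $g$ from Lemma 2.3 and set

$$G=e^f\Psi(g),\qquad \Psi(r)=\begin{cases}e^r,&r\ge0,\\ (1+r/2)_+^2,&r<0.\end{cases}$$

The function $\Psi$ is convex and nondecreasing. So $G$ is semiconvex, compactly supported, and positive on $K$. We check (12) with $\lambda'=\lambda-\varepsilon$.

On $\{g>0\}$ it follows from Lemma 2.3 and semiconvexity. On $\{g\le-2\}$, $G$ and its derivatives vanish a.e. The remaining set lies outside $K$, so there $|Dg|\ge\delta-\varepsilon$ a.e. In particular $\{g=0\}$ is null.

On $\{-2<g<0\}$ put $r=1+g/2\in(0,1)$. By (5),

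$$\frac{|G\theta+DG|}G=\Big|\vartheta+\frac{Dg}r\Big|\ge\frac{\lambda-\varepsilon}r-\Big(\frac1r-1\Big)(\lambda-\delta)\ge\lambda-\varepsilon.$$

By semiconvexity,

$$e^{-f}\mathcal LG\ge\tfrac14|Dg|^2-Cr\ge\tfrac14(\delta-\varepsilon)^2-Cr\ge-C'r^2=-C'e^{-f}G.$$

Proposition 2.6 now applies. □

### 2.3 On the optimal cycles

**Definition 2.8.** *For a cycle $c$ let $m_c=\frac1\ell\int_0^\ell\delta_{y_s}ds$. The set $\mathfrak M$ of* **Mather measures** *consists of the weak limits of sequences $m_{c_j}$ with $\mathrm{Sh}(c_j)\to\lambda$.*

**Lemma 2.9.** *$\mathfrak M$ is nonempty, convex and compact, and its elements are carried by one compact set.*

*Proof.* Let $K''$ be a compact set containing $K$ and the supports in Corollary 2.4. Compute $\mathrm{Sh}(c)$ with $\vartheta+D\chi$ and let $\varepsilon\downarrow0$. This gives $\delta\,m_c(M\setminus K'')\le\lambda-\mathrm{Sh}(c)$. So optimizing sequences are tight, and their limits are carried by $K''$. A diagonal argument shows that $\mathfrak M$ is closed. For convexity, run two cycles many times each, in the desired proportion of time, and join them by a fixed path and its reverse. □

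Let $\mathcal O$ be the space of measures on $[0,T]\times M$ whose first marginal is Lebesgue measure, with the weak topology. It is Polish, and compact if $M$ is a torus. We identify the path of the factor with $o_Y=dt\,\delta_{Y_t}(dy)\in\mathcal O$. Define the compact set

$$\mathcal O^*=\Big\{o\in\mathcal O:\ \frac{o(I\times\cdot)}{|I|}\in\mathfrak M\text{ for every interval }I\subseteq[0,T]\text{ with }|I|>0\Big\}.$$

Its elements describe a factor that runs through optimal cycles infinitely fast. If $\mathfrak M=\{m\}$, then $\mathcal O^*=\{dt\otimes m\}$. Away from $\mathcal O^*$ the market offers a strictly smaller Sharpe ratio, in the following sense.

**Proposition 2.10.** *Fix $T$ and $y$. For every closed $F\subseteq\mathcal O$ disjoint from $\mathcal O^*$ there are $s\in(0,\lambda^2T)$ and $C$ such that*

$$E[U(X_T)1_{\{o_Y\in F\}}]\le C\,u_{BS}(s,X_0)$$

*for all $U\in\mathcal U$ and all wealth processes $X$.*

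*Proof.* If $M=\mathbb R^k$, pass to its one-point compactification. The closure of $F$ is then compact and still misses $\mathcal O^*$. For $o$ in this closure, some $o(I\times\cdot)/|I|$ lies outside $\mathfrak M$. By separation there is a smooth $\psi$, constant outside a compact set, with

$$\max_{m\in\mathfrak M}\int\psi\,dm<0,\qquad\int_{I\times M}\psi\,do>1.$$

By compactness it suffices to treat one event $\{\int_I\psi(Y_t)dt>1\}$.

For small $\kappa>0$ put $r=1-\kappa\psi$. By a time change, the cycle Sharpe ratio of the pair $(\sigma/r,\vartheta/r)$ is

$$\lambda_\kappa=\sup_c\frac{\mathrm{Sh}(c)}{1-\kappa\int\psi\,dm_c}.$$

Clearly $\lambda_\kappa\to\lambda$. We claim that $\lambda_\kappa\le\lambda$ for small $\kappa$. Otherwise there are $\kappa_j\downarrow0$ and cycles with

$$\lambda\ge\mathrm{Sh}(c_j)>\lambda\Big(1-\kappa_j\int\psi\,dm_{c_j}\Big).$$

Then $\mathrm{Sh}(c_j)\to\lambda$ and $\int\psi\,dm_{c_j}>0$, which contradicts the choice of $\psi$.

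For small $\kappa$ the pair $(\sigma/r,\vartheta/r)$ satisfies the hypotheses of Step 1. Corollary 2.4 then gives a smooth, compactly supported $\chi$ with $|\vartheta+D\chi|\le(\lambda+\varepsilon)r$. In Proposition 2.5 use this $\chi$ on $I$, and the one for $(\sigma,\vartheta)$ elsewhere. On our event,

$$\int_0^T|\theta'_t|^2dt\le(\lambda+\varepsilon)^2\big(T-2\kappa+\kappa^2T\|\psi\|_\infty^2\big).$$

Choosing first $\kappa$ and then $\varepsilon$ small makes the right side less than $\lambda^2T$. □

The next result adapts Mañé's genericity argument [Man96] to perturbations of the risk premium.

**Proposition 2.11.** *Let $M=\mathbb T^k$ and fix $\sigma$ satisfying Assumption 2. For $\theta$ in a residual subset of the open set $\{\lambda>0\}\subseteq C^\infty(M;\mathbb R^n)$, the set $\mathfrak M$ is a singleton. If $\sigma$ is invertible and $\lambda>0$, then $\mathfrak M$ contains no Dirac mass.*

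*Proof.* Let $m_{c_j}\to m\in\mathfrak M$. Along a subsequence, the vector measures $\frac1\ell\int_0^\ell a_s\delta_{y_s}ds$ of these cycles converge to some $J$, whose variation satisfies $|J|\le m$. We have $\int D\chi\cdot dJ=0$ for smooth $\chi$, and $\int\theta\cdot dJ=\lambda$. Corollary 2.4 gives $\lambda\le(\lambda+\varepsilon)|J|(M)$ for every $\varepsilon>0$, so $m=|J|$.

If $m=\delta_y$, then $J=a\delta_y$ with $|a|=1$ and $\sigma(y)a=0$. This proves the second claim.

The map $\theta\mapsto\lambda(\theta)$ is a continuous seminorm, and $J$ is a subgradient of it at $\theta$. For a fixed direction, the points where the two-sided directional derivative exists form a dense $G_\delta$. Intersect these sets over a countable dense family of directions. On the intersection $J$ is unique, and hence so is $m$. □

## 3 Utility maximization

### 3.1 Maximizing sequences

From now on $U$ is an *Inada utility*. That is, it is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We allow $U(0)=U(0+)=-\infty$, and assume nothing on asymptotic elasticity.

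The function $U_1(x)=U(1+x)-U(1)$ belongs to $\mathcal U$. Its value function satisfies $u(x)\le U(1)+u_1(x)\le u(x+1)$. So $u$ and $u_1$ have the same asymptotic slope $L$, where $L=\infty$ means $u\equiv\infty$. In Sections 3.1 and 3.2, $u_{BS}$ refers to $U_1$.

With $V$ the conjugate of $U$, define $L_{BS}(s)$ and $s^*$ in $[0,\infty]$ by

$$L_{BS}(s)=\inf\{z>0:E[V(z\zeta_s)]<\infty\},\qquad\frac1{2s^*}=\limsup_{z\downarrow0}\frac{\log\max(V(z),1)}{(\log z)^2}. \tag{14}$$

**Lemma 3.1.** *We have $\lim_{x\to\infty}u_{BS}(s,x)/x=L_{BS}(s)$. This limit is $0$ for $s<s^*$ and $\infty$ for $s>s^*$.*

*Proof.* Near zero the conjugate of $U_1$ is $V(z)+z-U(1)$, so the first claim follows from (4).

If $s<s'<s^*$, then $V(z)\le e^{(\log z)^2/(2s')}$ near zero, and $E[V(z\zeta_s)]$ is finite for all $z$. If $s^*<s'<s$, the reverse inequality holds along some $z_j\downarrow0$. Then $V(z_j)P(z\zeta_s\le z_j)\to\infty$ for every $z$. □

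**Lemma 3.2.** *Let $u$ be finite, and let $\xi_j=X^j_T$ be a maximizing sequence for the capital $x$. Then $\xi_j$ converges in probability to a limit $\xi=\xi(x)$ that does not depend on the sequence. If $u$ is affine on $[x,x']$, then $\xi(x)=\xi(x')$. Moreover $U(\xi)\in L^1$, and there are events $A_j$ with $P(A_j)\to0$ and*

$$U(\xi_j)-U(\xi)-U_1(\xi_j)1_{A_j}\to0\quad\text{in }L^1. \tag{15}$$

*Proof.* The $\xi_j$ are bounded in probability, since $E[Z_T\xi_j]\le x$. Midpoints are affordable, so the nonnegative variables

$$U\big(\tfrac12(\xi_i+\xi_j)\big)-\tfrac12U(\xi_i)-\tfrac12U(\xi_j)$$

tend to zero in $L^1$. By strict concavity, $(\xi_j)$ is Cauchy in probability. The same argument applied to two sequences gives both uniqueness statements.

Next, $\limsup_jE[U(\xi_j+\varepsilon)-U(\xi_j)]\le u(x+\varepsilon)-u(x)$, while $U(\xi_j+\varepsilon)\ge U(\varepsilon)$. As $u$ is continuous, the negative parts of $U(\xi_j)$ are uniformly integrable. Hence $(U-U_1)(\xi_j)$ is uniformly integrable and converges in $L^1$.

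By Fatou's lemma $U_1(\xi)\in L^1$. Take $A_j=\{|U_1(\xi_j)-U_1(\xi)|>1\}$ and use dominated convergence. □

The proof of the next lemma follows an argument of [KS03].

**Lemma 3.3.** *Let $\mathcal C(x)$, $x>0$, be families of nonnegative variables with $\mathcal C(x)+\mathcal C(x')\subseteq\mathcal C(x+x')$. Suppose that $\Phi(x)=\sup_{\xi\in\mathcal C(x)}E[U_1(\xi)]$ is finite. If $\xi_j\in\mathcal C(x)$ and $P(A_j)\to0$, then*

$$\limsup_jE[U_1(\xi_j)1_{A_j}]\le\inf_{l\in\mathbb N}\frac{\Phi(lx)}l.$$

*Proof.* Call the left side $\alpha$ and fix $\varepsilon>0$. Choose $j_1<\dots<j_l$ successively so that each $E[U_1(\xi_{j_i})1_{A_{j_i}}]$ is at least $\alpha-\varepsilon$, and each later event carries at most $\varepsilon/l$ of $E[U_1(\xi_{j_i})]$. Removing the later events from $A_{j_i}$ yields disjoint sets. Thus $E[U_1(\sum_i\xi_{j_i})]\ge l(\alpha-2\varepsilon)$. □

### 3.2 The critical horizon and the singular part

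**Theorem 3.4.** *Let Assumptions 1–3 hold, let $U$ be an Inada utility, and put $T^*=s^*/\lambda^2$.*

*a- If $T>T^*$, then $u\equiv\infty$. If $T<T^*$, then $u$ is finite and (2) has a unique optimal payoff for every $x>0$.*

*b- Let $u$ be finite. Let $(X^j)$ be maximizing for $x$, and put $\Delta=u(x)-E[U(\xi(x))]$. Consider the signed measures on $\mathcal O$*

$$\nu_j(F)=E\big[\big(U(X^j_T)-U(\xi(x))\big)1_{\{o_Y\in F\}}\big].$$

*Every subsequence of $(\nu_j)$ has a weakly convergent subsequence. Each limit is a nonnegative measure of mass $\Delta$, carried by $\mathcal O^*$. In particular, if $\mathfrak M=\{m\}$, then $\nu_j\to\Delta\,\delta_{dt\otimes m}$.*

*c- Suppose the market has full rank. Then, with $C$ independent of $U$,*

$$C^{-1}L_{BS}(\lambda^2T)\le L\le C\,L_{BS}(\lambda^2T). \tag{16}$$

*If $u$ is finite, there is $x_M\in(0,\infty]$ such that (2) is attained if and only if $x\le x_M$. For $x>x_M$ one has $\xi(x)=\xi(x_M)$ and $\Delta=L(x-x_M)>0$.*

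*Proof.* Whenever $u$ is finite, (15) gives

$$\Delta=\lim_jE[U_1(\xi_j)1_{A_j}], \tag{17}$$

and Lemma 3.3 gives $\Delta\le Lx$. Put $x_0=\sup_QE_Q[\xi]$, the supremum being over equivalent local martingale measures. By Fatou's lemma $x_0\le x$. By the superhedging theorem [KS99, Proposition 3.1], $\xi$ is dominated by a terminal wealth with capital $x_0$.

**Item a.** Theorem 2.7 and Lemma 3.1 give $L=\infty$ for $T>T^*$ and $L=0$ for $T<T^*$. In the second case $\Delta=0$, so $\xi$ is optimal. It is unique by Lemma 3.2.

**Item b.** By item a, $\lambda^2T\le s^*$. By (15), $\nu_j$ differs by $o(1)$ in variation from the nonnegative measure

$$\nu'_j(F)=E[U_1(\xi_j)1_{A_j}1_{\{o_Y\in F\}}].$$

Let $F$ be closed and disjoint from $\mathcal O^*$. Apply Lemma 3.3 to $\mathcal C(x)=\{X_T1_{\{o_Y\in F\}}:X_0=x\}$. By Proposition 2.10 and Lemma 3.1, the corresponding $\Phi$ is sublinear. Hence $\nu'_j(F)\to0$. Since $\mathcal O^*$ is compact, this and (17) prove the claim.

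**Item c.** Inequality (16) follows from (13) with $\varepsilon=0$. Now let $u$ be finite. The main point is to improve $\Delta\le Lx$ to

$$\Delta\le L(x-x_0). \tag{18}$$

We may assume $x_0>0$. Fix $\varepsilon\in(0,x_0)$, and let $\tau_j$ be the first time that $X^j$ reaches $x_0-\varepsilon$.

Choose $Q$ and a constant $c$ with $E_Q[\xi\wedge c]>x_0-\varepsilon/2$. Then $X^j_t\ge E_Q[\xi_j\wedge c\,|\,\mathcal F_t]$. The right side converges, uniformly in probability, to a continuous process starting above $x_0-\varepsilon/2$. Therefore

$$\lim_{t\downarrow0}\limsup_jP(\tau_j\le t)=0. \tag{19}$$

Fix $t\in(0,T)$ and $r>x$. We split the expectation in (17) into three parts.

1. *The event $\{\tau_j\le t\}$.* The lower bound in (13) shows that $u_{BS}(\lambda^2T,x)$ is finite. By Assumption 3, $S_t=e^{f(Y_t)-Ct}$ is a continuous supermartingale. Corollary 2.4 and (10) bound this part by a constant times
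$$E[S_{\tau_j}1_{\{\tau_j\le t\}}]\le S_0-E[S_t\wedge S_0]+S_0P(\tau_j\le t).$$
By (19), this vanishes as $j\to\infty$ and then $t\downarrow0$.

2. *The event $\{\tau_j>t,\ X^j_t\le r\}$.* Let $\mathcal C(x')$ consist of the nonnegative variables dominated by the terminal value of a wealth process that equals $x'$ on $[0,t]$. Then $\xi_j1_{\{X_t^j\le r\}}\in\mathcal C(r)$. By (10), $\Phi(x')\le Cu_{BS}(\lambda^2(T-t),x')$. This is sublinear because $\lambda^2(T-t)<s^*$. By Lemma 3.3 this part tends to zero.

3. *The event $\{\tau_j>t,\ X^j_t>r\}$.* Start with capital $x-x_0+\varepsilon$ and copy the trades of $X^j$ up to $\tau_j\wedge t$. On the event in question, the resulting wealth is at least $(1-x/r)X^j_t$, so it finances $(1-x/r)\xi_j$. By concavity of $U_1$ and Lemma 3.3, the upper limit of this part is at most $L(x-x_0+\varepsilon)/(1-x/r)$.

Letting $r\to\infty$, $t\downarrow0$ and $\varepsilon\downarrow0$ proves (18).

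All slopes of the concave function $u$ are at least $L$. Hence $u(x)\ge U(x')+L(x-x')>U(0)+Lx$ for small $x'$. Together with $\Delta\le Lx$, this excludes $x_0=0$. Now (18) gives

$$u(x)=E[U(\xi)]+\Delta\le u(x_0)+L(x-x_0)\le u(x).$$

So $\xi$ is optimal for the capital $x_0$, and $\Delta=L(x-x_0)$.

Let $x_M$ be the infimum of those $x'>0$ for which $u$ has constant slope $L$ on $[x',\infty)$, with $\inf\emptyset=\infty$. The last display shows that $x_0<x$ implies $x_0\ge x_M$. Thus for $x\le x_M$ we have $x_0=x$, and (2) is attained.

For $x>x_M$, Lemma 3.2 shows that $\xi$, and hence $x_0$, does not depend on $x$. So $0<x_0\le x_M<x$, and therefore $x_0=x_M$. Finally $L>0$, since $u(x_M+1)\ge E[U(\xi+1)]>u(x_M)$. Thus $\Delta>0$ for every maximizing sequence, and no optimum exists. □

### 3.3 Vanishing risk aversion

A singular part requires the horizon to be critical. The same cycles govern power utility at *every* horizon, as it approaches risk neutrality.

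Let $U(x)=x^p$ with $p=1-\gamma$ and $0<\gamma\le1/2$. By Theorem 3.4 the value is finite. The optimal wealth is strictly positive [Nut10, Proposition 2.3], so we write it as $X^\gamma=x\,\mathcal E(\int\pi^\gamma\cdot dR)$.

**Theorem 3.5.** *Let Assumptions 1–3 hold, fix $T$ and $y$, and let $\gamma\downarrow0$.*

*a- The certainty equivalent satisfies*

$$\log\frac{u(x)^{1/p}}x=\frac{\lambda^2T}{2\gamma}+o(1/\gamma).$$

*With full rank the error is $O(1)$.*

*b- For every closed $F\subseteq\mathcal O$ disjoint from $\mathcal O^*$ there are $c,C>0$ with*

$$E[(X^\gamma_T)^p1_{\{o_Y\in F\}}]\le Ce^{-c/\gamma}u(x).$$

*c- With full rank, $\sup_{t\le T}\big|\gamma^2[\log X^\gamma]_t-\lambda^2t\big|=O(\gamma)$ in probability.*

*d- Suppose full rank, $M=\mathbb T^k$ and $\mathfrak M=\{m\}$. Then $\pi^\gamma_t=\pi^\gamma(t,Y_t)$, and*

$$\gamma\pi^\gamma\to\theta+Dg_\infty\quad\text{in }L^2([0,T]\times M).$$

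*Here $g_\infty$ is the continuous solution of (7), unique up to a constant, and $|\theta+Dg_\infty|=\lambda$ a.e.*

*Proof.* **Items a and b.** Insert $u_{BS}(s,x)=x^pe^{ps/(2\gamma)}$ into Theorem 2.7 and Proposition 2.10.

**Item c.** We use the opportunity process $\Lambda$ [Nut10, Propositions 3.1 and 3.4, Lemma 3.5]. It is a supermartingale with $\Lambda\geq1$. The product $\Lambda X^p$ is a supermartingale for every positive wealth process, and a martingale for $X^\gamma$. By the Markov property, $\Lambda_t=u(T-t,1,Y_t)$.

The factor is adapted to the filtration of the Brownian motion $\int A^{-1/2}(\sigma\,dW+\eta\,dB)$, and hence so is $\Lambda$. By martingale representation,

$$d\Lambda=\Lambda_-dN-d\Pi,\qquad dN=q\cdot(\sigma\,dW+\eta\,dB),$$

for an $\mathbb R^k$-valued process $q$ and a predictable nondecreasing $\Pi$. For a portfolio $\pi$, the drift of $\Lambda X^p$ is

$$X^p\Big[p\Lambda\Big(\pi\cdot(\theta+\sigma^\top q)-\frac\gamma2|\pi|^2\Big)dt-d\Pi\Big].$$

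It is nonpositive for every $\pi$ and zero for $\pi^\gamma$. Thus $\gamma\pi^\gamma=\theta+\sigma^\top q$ and $d\Pi=\frac p{2\gamma}\Lambda|\gamma\pi^\gamma|^2dt$.

Put $\Gamma_t=\log\Lambda_t-p\lambda^2(T-t)/(2\gamma)$ and $\Xi_t=\gamma^2[\log X^\gamma]_t-\lambda^2t$. Itô's formula gives

$$\frac p{2\gamma}\,\Xi_t=\Gamma_0-\Gamma_t+N_t-\frac12[N]_t. \tag{20}$$

Let $\tau$ be the minimum of $T$ and the exit time of $Y$ from a fixed ball; on a torus let $\tau=T$. By Theorem 2.7, $|\Gamma|\le C$ on $[0,\tau]$, uniformly in $\gamma$. By full rank, on $[0,\tau]$,

$$d[N]\le C|\sigma^\top q|^2dt\le C(1+|\gamma\pi^\gamma|^2)dt.$$

Take expectations in (20) at stopping times $\rho\le\tau$ that localize $N$. This gives $E[\Xi_\rho]\le C\gamma$, hence $E[N]_\rho\le C$, and so $E[N]_\tau\le C$. Doob's inequality and (20) now give $E\sup_{t\le\tau}|\Xi_t|\le C\gamma$. The ball is arbitrary and $\tau$ does not depend on $\gamma$, so item c follows.

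**Item d.** *Uniqueness.* Let $g$ and $g'$ be continuous solutions of (7). By compactness and concatenation there is an infinite path from $y$ that is optimal for $g$ on every interval. Along it, $(g'-g)(y)\ge(g'-g)(y_s)$.

The gains of its initial segments are bounded. Closing them up therefore gives cycles with $\mathrm{Sh}\to\lambda$, so their occupation measures tend to $m$. Averaging, $(g'-g)(y)\ge\int(g'-g)dm$. Exchanging $g$ and $g'$ shows that $g'-g$ is constant.

*Estimates.* Write $u(\gamma s,1,y)=\exp(p\lambda^2s/2+h(s,y))$. The Bellman equation becomes

$$h_s=\frac p2\big(|\theta+Dh|^2-\lambda^2\big)+\gamma\Big(\mathcal Lh+\frac12\nabla h\cdot A\nabla h\Big),\qquad h(0,\cdot)=0. \tag{21}$$

For a smooth solution, the maximum principle applied to $h_s$ gives $|h_s|\le C$. Consider a maximum point of $|\nabla h|^2$ over $[0,s_0]\times M$ with $s>0$. Differentiating (21) in $y$ and multiplying by $\nabla h$ gives $\gamma|\nabla^2h|^2\le C(1+|\nabla h|^3)$ there. The equation itself gives $|\nabla h|^2\le C(1+\gamma|\nabla^2h|)$. Together these imply $|\nabla h|\le C$, uniformly in $s_0$ and $\gamma$.

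With this a priori bound, (21) has a global smooth solution [LSU68, Chapter V]. The usual verification argument identifies it with the value, and gives $\gamma\pi^\gamma(t,\cdot)=\theta+Dh((T-t)/\gamma,\cdot)$. By Theorem 2.7, $|h|\le C$ for $s\le T/\gamma$.

*The limit.* Let $\mathcal S_\ell$ be the viscosity semigroup of $h_s=\frac12(|\theta+Dh|^2-\lambda^2)$. Its stationary solutions are those of $h_s=|\theta+Dh|-\lambda$, which are the solutions of (7) [BC97, Chapter III]. So they are the functions $g_\infty+\text{const}$.

Fathi's theorem [Fat98] concerns smooth, superlinear Hamiltonians with positive definite Hessian in the momentum, on a compact manifold. When such an equation has a stationary solution, every solution converges uniformly to one. Hence $\mathcal S_\ell\phi$ approaches $g_\infty+\mathbb R$ for every continuous $\phi$. As $\mathcal S_\ell$ is nonexpansive, this convergence is uniform over compact sets of data.

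Our bounds and the stability of viscosity solutions show that, for fixed $\ell$, $h(s+\ell,\cdot)-\mathcal S_\ell h(s,\cdot)\to0$ uniformly as $\gamma\downarrow0$. Consequently, for each $t<T$, the uniform distance from $h((T-t)/\gamma,\cdot)$ to $g_\infty+\mathbb R$ tends to zero. The gradients are bounded, so $\gamma\pi^\gamma\to\theta+Dg_\infty$ weakly in $L^2$.

Finally, integrate (21) over $[0,T/\gamma]\times M$ and multiply by $\gamma$. After an integration by parts in the term $\mathcal Lh$,

$$\int_0^T\!\!\int_M\big(|\gamma\pi^\gamma|^2-\lambda^2\big)dy\,dt=O(\gamma).$$

Since $|\theta+Dg_\infty|=\lambda$ a.e., the norms converge. The convergence is therefore strong. □

## 4 Examples

**Example 4.1.** Consider two stocks with mean-reverting risk premia. On $M=\mathbb R^2$ let

$$dY=-\kappa Y\,dt+\rho\,dW+\sqrt{1-\rho^2}\,dB,\qquad\theta(y)=y+\frac{2\beta}{1+|y|^2}(-y_2,y_1),$$

with $\beta>0$, $-1<\rho<0$ and $2\kappa|\rho|\ge1$. Without the last term these would be two independent markets of the type in [KO96]. The last term lets each factor predict the other stock.

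The market is incomplete and has full rank. Assumption 1 holds by Novikov's condition on short intervals. For $f(y)=|y|^2/(2|\rho|)$ we have $Df=-y$ and

$$e^{-f}\mathcal Le^f=\frac1{|\rho|}+\frac{1-2\kappa|\rho|}{2\rho^2}|y|^2\le\frac1{|\rho|}.$$

Thus $|\vartheta|=2\beta|y|/(1+|y|^2)\le\beta$, with equality only on the unit circle. That circle is a cycle with control $\vartheta/\beta$. Hence $\lambda=\beta$ and Assumption 3 holds.

A Mather measure must be carried by the circle. Along optimizing cycles the controls approach $\vartheta/\beta$ in mean square, so the measure is also rotation invariant. So $\mathfrak M$ consists of the uniform law on the circle.

The Sharpe ratio $|\theta|$ is unbounded. Yet by Theorem 2.7 the market is worth, up to a constant factor, a Black–Scholes market with Sharpe ratio $\beta$, however small $\beta$ is.

**Example 4.2.** Let $M=\mathbb T^1$, $n=1$ and $\sigma>0$, with $b$ and $\eta$ arbitrary. Suppose that

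$$\bar\theta=\frac{\int\theta/\sigma\,dy}{\int1/\sigma\,dy}\ne0.$$

The equation $\theta+\sigma g'=\bar\theta$ has a smooth periodic solution. It follows that $\lambda=|\bar\theta|$, and that the only Mather measure is proportional to $dy/\sigma$. Theorem 3.5 gives $\gamma\pi^\gamma\to\bar\theta$. In the limit the investor holds a constant position, even in states where its expected excess return is negative. Her hedging demand cancels her market timing.

**Example 4.3.** We show that singular parts do occur, and identify the optimizer of [BG08]. Let $M=\mathbb T^k$, $n=k$ and $n'=0$, with $\sigma$ invertible and $\lambda>0$. The market is complete, with pricing measure $Q=Z_TP$. Fix any $T$.

Let $\Theta(z)=P(Z_T\le z)$. It decays faster than every power as $z\downarrow0$, since $\theta$ is bounded. It is strictly positive for $z>0$, since by Theorem 2.7 the utility $U(x)=x$ has infinite value. So there are $z_j\downarrow0$ with $\Theta((1+1/j)z_j)\ge4^j\Theta(z_j)$. The function

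$$V(z)=\frac1z+\sum_{j\ge1}\frac{(1-z/z_j)_+^2}{2^j\,\Theta(z_j)}$$

is the conjugate of an Inada utility. Both $E[V(Z_T)]$ and $E[Z_T|V'(Z_T)|]$ are finite. For $z<1$ and large $j$, the $j$th term of $E[V(zZ_T)]$ is at least $2^j(1-z(1+1/j))^2$. Hence $L=1$, and $x_M=E[Z_T|V'(Z_T)|]<\infty$ by [KS99, Theorem 2.0].

Now let $U$ be any Inada utility with finite value and $x_M<\infty$. Take the compact space $\mathcal O$ as the sample space in [BG08]. The variable $o_Y$ generates $\mathcal F_T$, and its law has full support by the support theorem. Recall that $\varphi$ is the pointwise infimum of the continuous $\psi$ with $E[V(\psi(o_Y)Z_T)]<\infty$.

Let $o\notin\mathcal O^*$, and let $F$ be a closed neighbourhood of $o$ that misses $\mathcal O^*$. By Proposition 2.10 and Lemma 3.1, $\sup_{X_0=x}E[U_1(X_T)1_{\{o_Y\in F\}}]$ is sublinear in $x$. Taking conjugates, $E[V(zZ_T)1_{\{o_Y\in F\}}]$ is finite for all $z>0$. Choose a continuous $\psi\geq z$ that equals $z$ at $o$ and a large constant outside $F$. This shows that $\varphi(o)=0$.

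The set $\mathcal O^*$ is null. Indeed, $o_Y\in\mathcal O^*$ would force $\delta_{Y_0}\in\mathfrak M$, which Proposition 2.11 excludes. So the hypotheses of [BG08, Theorem 3.8] hold, and every optimal singular part is carried by $\mathcal O^*$.

For generic $\theta$ we have $\mathfrak M=\{m\}$. The relaxed optimizer for $x>x_M$ is then unique and equals

$$\mu^*=\xi(x_M)\,dQ+(x-x_M)\,\delta_{dt\otimes m}.$$

The null event that receives the excess capital does not depend on the utility, the capital, the initial state or the drift of the factor.

**Example 4.4.** The condition at infinity cannot be dropped. Let $M=\mathbb R$, $n=2$, $Y=W^1$ and $\theta\equiv(1,1)$. Assumptions 1 and 2 hold, with full rank. The first component of the control averages to zero along every cycle, so $\lambda=1$. But this is a Black–Scholes market with Sharpe ratio $\sqrt2$, and (13) fails. Here the investor wins by sending the factor to infinity, which no cycle does.
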